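# Learning Directed Networked Dynamical Systems from Fewer Samples than Nodes: Exact Error Limits and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear networked dynamical system (NDS) with $N$ nodes, symmetric interactions and white noise can be estimated entrywise from $O(\log N)$ samples, however dense it is. For general dense systems, the known guarantees require order $N$ samples. This paper determines what can be learned in between. To each pair of nodes we assign, as features, the corresponding entries of products of at most $k$ lag covariance matrices. Let $E_k$ be the worst-case error of the best hyperplane in this feature space, and let $\tau_k=(N^{k-1}\log N)^{1/k}$. We prove that, with $\tau_k\ll T\ll\tau_{k+1}$ samples, the limiting minimax error over all estimators is exactly $E_k$. For directed networks with operator norm at most $\rho$ and white noise, $E_1=\rho^3/(2-\rho^2)$, and $E_k$ has order $\rho^{4k-1}$ as $\rho\to0$. In particular, once the interactions are directed or the noise is colored, no estimator is uniformly consistent with $N^{1-\eta}$ samples, for any $\eta>0$.

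## Introduction

Recordings of large networked systems, such as neural populations or gene regulatory networks, often contain more nodes than time samples. Regressing each node on all the others is then ill posed. The usual remedy is to assume sparsity, which fails when many weak interactions add up to a strong effect.

Santos et al. (2024), building on Machado et al. (2023), follow another route for the problem of latent nodes and colored noise. They describe each pair of nodes by its covariances at several lags. They then look for a linear functional of these features, that is, a hyperplane, in which the indirect paths cancel. What the method recovers is governed by the off-diagonal entries of the remaining error matrix.

We apply this idea to a different problem: *the sample complexity of a fully observed dense network*. Vu, Lokhov, and Vuffray (2025) proved that $O(\log N)$ samples give any fixed entrywise accuracy when the interactions are symmetric and the noise is white. To our knowledge, it was open whether either hypothesis can be removed, and where the answer lies between $\log N$ and $N$ if not.

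The two problems are connected because, in a short time series, a confounder spread over many observed nodes behaves like a latent node. Longer series reveal it gradually, through products of lag covariances. For directed networks with white noise and operator norm at most $\rho$, this gives the following staircase. The orders refer to $\rho\to0$ with $k$ fixed.

| Number of samples | Limiting minimax error |
|---|---|
| $\log N\ll T\ll (N\log N)^{1/2}$ | exactly $\rho^3/(2-\rho^2)$ |
| $(N\log N)^{1/2}\ll T\ll (N^2\log N)^{1/3}$ | order $\rho^7$ |
| $\tau_k\ll T\ll\tau_{k+1}$ | order $\rho^{4k-1}$ |

We make three contributions: $i)$ products of $k$ lag covariances can be estimated from order $\tau_k$ samples (Theorem 1); $ii)$ we characterize the error of the best hyperplane in these features (Theorem 2); and $iii)$ no estimator improves on that hyperplane before order $\tau_{k+1}$ samples (Theorem 3).

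## Related Work

Least squares identifies a general stable system from order $N$ samples, up to logarithmic factors (Simchowitz et al. 2018; Sarkar and Rakhlin 2019). Recent guarantees for joint estimation of the dynamics and the noise covariance have the same scaling (Hu and Li 2026). Shorter series suffice under sparsity or $\ell_1$ constraints (Bento, Ibrahimi, and Montanari 2010; Han, Lu, and Liu 2015). For symmetric systems with unit white noise, the lag-one covariance minus the lag-three covariance equals the interaction matrix (Chen, Wang, and Shen 2022). This identity underlies both Santos et al. (2024) and Vu, Lokhov, and Vuffray (2025).

The closest work in technique concerns regression with independent samples and unknown design covariance. Verzelen and Gassiat (2018) proved impossibility results for estimating explained variance. Kong and Valiant (2018) estimated it through polynomials in the covariance, with degree $k$ costing about $N^{1-1/k}$ samples. They obtained upper and lower bounds of the form $N^{1-1/\log(1/\varepsilon)}$. The exponents in Theorem 1, and the Chebyshev approximation in Theorem 2, have their precedent there. Those lower bounds do not apply directly to an NDS, whose design covariance is tied to the unknown interactions. Indeed, their analogue is false for symmetric systems with white noise.

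The duality between polynomial approximation and moment matching is classical (Lepski, Nemirovski, and Spokoiny 1999). Our Lemma 1 is an instance of Smolyak's lemma on optimal linear recovery (see Donoho 1994). Replacing a spherical constraint by a tuned Gaussian weight, as in Lemma 3, goes back to Berlin and Kac (1952).

## Problem Formulation

A *system* on $N$ nodes is a pair $(A,\Sigma)$ generating

$$y(t+1)=Ay(t)+x(t+1),\qquad x(t)\ \text{i.i.d.}\ \mathcal N(0,\Sigma).$$

We observe $y(1),\dots,y(T)$. The theorems hold both for a stationary start and for $y(0)=0$. The stationary lag covariances are

$$R_\ell=\sum_{p,q\ge0,\ p-q=\ell}A^p\,\Sigma\,(A^\top)^q,\qquad \ell\in\mathbb Z. \tag{1}$$

Thus $R_\ell=A^\ell R_0$ and $R_{-\ell}=R_\ell^\top$ for $\ell\ge0$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_{\sf off}=\max_{i\ne j}|M_{ij}|$.

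Let $\mathcal C$ be a class of systems of all sizes, and let $\mathcal C_N$ be its members on $N$ nodes.

**Definition 1 (Achievable Accuracy).** An accuracy $\varepsilon$ is *achievable* with $T=T(N)$ samples if there are estimators $\widehat A$ such that $\sup_{\mathcal C_N}\mathbb P(\|\widehat A-A\|_{\sf off}>\varepsilon)\to0$ as $N\to\infty$.

We use three assumptions.

**Assumption 1 (Stability).** Every member satisfies $\|A\|\le\rho$ and $I\preceq\Sigma\preceq\kappa I$, where $0<\rho<1$.

**Assumption 2 (No Preferred Basis).** The class contains the isolated node $(0,1)$. It is closed under direct sums and under $(A,\Sigma)\mapsto(OAO^\top,O\Sigma O^\top)$ for orthogonal $O$.

**Assumption 3 (Heredity).** The class is closed under taking matching principal submatrices of $A$ and $\Sigma$.

Assumption 2 expresses that no sparsity is known. All three assumptions hold for the class $\mathcal D_{\rho,\kappa}$ of all systems obeying Assumption 1, and for its subclass $\mathcal U_{\rho,\kappa}$ with $A=A^\top$. White noise is the case $\kappa=1$.

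Under Assumption 1, $\|R_\ell\|\le\kappa\rho^{|\ell|}/(1-\rho^2)$. The covariance of the whole trajectory has spectrum in $[(1+\rho)^{-2},\kappa(1-\rho)^{-2}]$, because the map from states to noise is within $\rho$ of the identity. Constants $C$ may change from line to line. They depend only on $\rho,\kappa,k$ unless stated otherwise.

## Estimation with Product Features

A *word* of order $s$ is a list of lags $w=(\ell_1,\dots,\ell_s)$. Put $R_w=R_{\ell_1}\cdots R_{\ell_s}$. The features of the pair $ij$ are the numbers $[R_w]_{ij}$. Those of order one are the lag features of Santos et al. (2024).

**Definition 2 (Hyperplane Error).** A *rule of order $k$* is a finite linear combination $h(R)=\sum_w h_wR_w$ over words of orders $1,\dots,k$. Its coefficients depend neither on the system nor on its size. Define

$$E_k(\mathcal C)=\inf_{h\text{ of order }k}\ \sup_{(A,\Sigma)\in\mathcal C}\|A-h(R)\|_{\sf off}.$$

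**Example: symmetric networks.** For white noise, $R_0=I+AR_0A^\top$. Hence

$$A^j=R_j-A^{j+1}R_0A^\top,\qquad j\ge0. \tag{2}$$

If $A=A^\top$, the case $j=1$ reads $A=R_1-R_3$, so $E_1(\mathcal U_{\rho,1})=0$. For directed networks the last term of (2) is no longer a lag covariance. $\square$

We recall three standard facts about Gaussian variables (see Vershynin 2018 for the first two).

**Property 1 [Quadratic forms].** If $g$ is standard Gaussian, then $|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt u+\|M\|u)$ with probability at least $1-2e^{-u}$.

**Property 2 [Singular values].** For $T\le n$, all singular values of a $T\times n$ standard Gaussian matrix are within $C\sqrt T$ of $\sqrt n$, with probability at least $1-2e^{-T}$.

**Property 3 [Comparison].** Consider two centered Gaussian laws whose precision matrices $P,P'$ have spectra in $[1/C,C]$. By Pinsker's inequality, their total variation distance is at most a constant times $\|P-P'\|_F$.

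To estimate a rule of order $k$, cut the series into $2k$ consecutive stretches of length $n_0=\lfloor T/(2k)\rfloor$. Let $\widehat R^{(b)}_\ell$ be the average of $y(t+\ell)y(t)^\top$ over those $t$ for which both times lie in stretch $2b$. Set

$$\widehat A_h=\sum_w h_w\,\widehat R^{(1)}_{\ell_1}\cdots\widehat R^{(s)}_{\ell_s}.$$

**Theorem 1 (Achievability).** *Let Assumption 1 hold and let $h$ be a rule of order $k$. There is a constant $C$, depending also on $h$, such that for $C\log N\le T\le N$, with probability at least $1-C/N$,*

$$\max_{i,j}\big|[\widehat A_h-h(R)]_{ij}\big|\le C(\tau_k/T)^{k/2}.$$

*Consequently, every $\varepsilon>E_k(\mathcal C)$ is achievable with $O(\tau_k)$ samples.*

*Proof.* Let $y^{(b)}$ be the stationary trajectory driven by the true noise during stretches $2b-1$ and $2b$, and by fresh noise before them. These $k$ trajectories are independent.

Outside an event of probability $C/N$, all states involved have norm at most $N$. Then $\|y(t)-y^{(b)}(t)\|\le2N\rho^{n_0}$ on stretch $2b$. Replacing $y$ by $y^{(b)}$ therefore changes each product by at most $4kN^{2k}\rho^{n_0}\le1/N$. We may thus treat the factors as independent and unbiased.

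Fix unit vectors $u,v$ and one factor $\widehat R$, with mean $R$. The variable $u^\top\widehat Rv$ is a quadratic form in a standard Gaussian vector, with operator norm at most $C/T$ and Frobenius norm at most $C/\sqrt T$.

Moreover, $\widehat R=Y_1^\top Y_2/(n_0-|\ell|)$, where the rows of $Y_1,Y_2$ are states. Property 1 gives $\|Y_2v\|\le C\sqrt T$. A net argument gives $\|Y_1\|\le C\sqrt N$, since every bilinear form of $Y_1$ in unit vectors is Gaussian with bounded variance. Hence, with probability at least $1-CN^{-3}$,

$$|u^\top(\widehat R-R)v|\le C\sqrt{\frac{\log N}{T}},\qquad \|\widehat Rv\|\le C\sqrt{\frac NT}. \tag{3}$$

The error of the word $w$ at entry $ij$ equals

$$\sum_{b=1}^s e_i^\top R_{\ell_1}\cdots R_{\ell_{b-1}}\big(\widehat R^{(b)}_{\ell_b}-R_{\ell_b}\big)\widehat R^{(b+1)}_{\ell_{b+1}}\cdots\widehat R^{(s)}_{\ell_s}e_j .$$

Apply (3) from right to left, conditioning each time on the factors already used. Each summand is at most $C\sqrt{\log N/T}\,(N/T)^{(k-1)/2}=C(\tau_k/T)^{k/2}$. A union bound over the $N^2$ entries finishes the proof. $\square$

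## Product Features: Error Characterization

Let $\chi_k(\kappa)$ be the least value of $\max_{[1,\kappa]}|p|$ over polynomials $p$ of degree at most $k$ with $p(0)=1$. By Chebyshev's theorem,

$$\chi_k(\kappa)=\frac{2\theta^k}{1+\theta^{2k}},\qquad\theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

**Theorem 2 (Error Characterization).** *Put $\kappa'=\kappa/(1-\rho^2)$. For every $k\ge1$:*

$i)$ $\ \rho\chi_k(\kappa)\le E_k(\mathcal U_{\rho,\kappa})\le E_k(\mathcal D_{\rho,\kappa})\le\rho\chi_k(\kappa')$;

$ii)$ $\ E_1(\mathcal D_{\rho,\kappa})=\rho\,\dfrac{\kappa'-1}{\kappa'+1}$, *which equals* $\dfrac{\rho^3}{2-\rho^2}$ *for white noise*;

$iii)$ $\ (11k)^{-5k}\rho^{4k-1}\le E_k(\mathcal D_{\rho,1})\le\dfrac{\rho^{4k-1}}{(1-\rho^2)^{2k-1}}$.

*Proof.* **Part $i)$.** Write the optimal polynomial on $[1,\kappa']$ as $p(x)=1-xq(x)$. Then $R_1q(R_0)$ is a rule of order $k$ with error $Ap(R_0)$. Since $I\preceq R_0\preceq\kappa'I$, the upper bound follows.

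For the lower bound, take two nodes with $A_{12}=A_{21}=\rho$, zero diagonal, and $\Sigma=\sigma I$ with $\sigma\in[1,\kappa]$. For any rule of order $k$, $[h(R)]_{12}$ is a polynomial in $\sigma$ of degree at most $k$ that vanishes at $0$.

**Part $ii)$.** The upper bound is part $i)$. For the lower bound, take a directed chain, $A_{i,i+1}=\rho$, with $\Sigma=\sigma I$. Here $R_0$ is diagonal, and the only nonzero order-one feature of the pair $12$ is $[R_1]_{12}=\rho[R_0]_{22}$.

The number $[R_0]_{22}$ equals $1$ for two nodes and $\sigma=1$. It tends to $\kappa'$ for long chains and $\sigma=\kappa$. So every rule has error at least $\rho\max(|1-h_{(1)}|,|1-\kappa'h_{(1)}|)$, whose minimum is the stated value.

**Part $iii)$, upper bound.** Put $\Delta=R_0-I$. Say that $g$ has *type $s$* if

$$g=(A^\top)^{i_1}\Delta(A^\top)^{i_2}\cdots\Delta(A^\top)^{i_s}.$$

In that case $R_0g$ is a rule of order $s$, as one sees by expanding each $\Delta$ and using $R_0(A^\top)^i=R_{-i}$. Identity (2) gives

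$$A^jR_0g=R_jR_0g-A^{j+1}R_0A^\top g-A^{j+1}R_0A^\top\Delta g .$$

Iterating on the middle term yields

$$A^jR_0g=\sum_{i\ge0}(-1)^i\Big[R_{j+i}R_0(A^\top)^ig-A^{j+i+1}R_0A^\top\Delta(A^\top)^ig\Big]. \tag{4}$$

The first term in the bracket is a rule of order $s+1$. The second has the form of the left-hand side, with type $s+1$.

Give each product a *weight* by multiplying the bounds $\|A\|\le\rho$, $\|R_0\|\le1/(1-\rho^2)$ and $\|\Delta\|\le\rho^2/(1-\rho^2)$. The second terms in (4) have total weight $\rho^4/(1-\rho^2)^2$ times the weight of the left-hand side.

Start from $A=R_1-A^2R_0A^\top$, whose remainder has type $1$ and weight $\rho^3/(1-\rho^2)$. Apply (4) to all remainder terms, $k-1$ times. The final remainder has the claimed weight. The series of rules converges uniformly over the class, so it can be truncated at arbitrarily small cost.

**Part $iii)$, lower bound.** Suppose that a rule $h$ of order $k$ has worst-case error $\varepsilon$. Rewrite it with $R_0-I$ in place of $R_0$, and discard the resulting multiple of $I$, which has no off-diagonal entries.

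Using (1), expand $A-h(R)$ formally in two noncommuting letters $a=A$ and $b=A^\top$. The coefficient of a nonempty string $v$ is

$$f_v=\mathbf 1_{\{v=a\}}-\sum h_w. \tag{5}$$

The sum runs over all ways of cutting $v$ into at most $k$ nonempty pieces of the form $a^pb^q$, and $w$ lists the differences $p-q$ of the pieces.

*Bounding the coefficients.* For a string $v$ of length $n$, orient a path on the nodes $0,\dots,n$ by setting $[A_v]_{i-1,i}=1$ if $v_i=a$, and $[A_v]_{i,i-1}=1$ if $v_i=b$. Then $\|A_v\|\le2$ and $A_v^{n+1}=0$.

For the system $(tA_v,I)$, the entry $(0,n)$ of $A-h(R)$ is a polynomial in $t$ of degree at most $2nk$. Its coefficient of $t^n$ is $f_v$, and it is bounded by $\varepsilon$ for $|t|\le\rho/2$.

By Bernstein's growth inequality, a polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded at a complex point $\zeta$ by $(|\zeta|+\sqrt{1+|\zeta|^2})^d\le e^{d|\zeta|}$. Cauchy's estimate on $|\zeta|=n/d$ then bounds its $n$th coefficient by $(ed/n)^n$. Therefore

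$$|f_v|\le F:=(4ek/\rho)^{4k-1}\varepsilon\qquad\text{whenever }n\le4k-1. \tag{6}$$

*Solving for the rule.* Call a word of order $s\le k$ *admissible* if $\sum\ell_i=1$ and $\sum|\ell_i|\le2s-1$. Associate with it the string

$$v(w)=\prod_{i=1}^s a^{\ell_i^++1}b^{\ell_i^-+1},$$

where $\ell^\pm$ are the positive and negative parts. Its length is at most $4s-1$.

Every junction between two blocks reads $ba$, so it must be cut in (5). Cutting only at the junctions gives $w$. Further cuts inside block $i$ produce differences whose absolute values sum to at most the block length $|\ell_i|+2$. Hence $r$ further cuts give an admissible word of order $s+r$, and there are at most $\binom{4k}{r}$ ways to place them.

Let $\eta_s$ be the largest $|h_w|$ over admissible words of order $s$. By (5) and (6),

$$\eta_s\le F+\sum_{r=1}^{k-s}\binom{4k}{r}\eta_{s+r}.$$

Downward induction, using $\binom{4k}{r}\le(4k)^r/r!$, gives $\eta_s\le(8k)^{k-s}F$. Finally $f_a=1-h_{(1)}$, so $1\le F+\eta_1\le2(8k)^{k-1}F$. Since $4e<11$, this implies the stated bound. $\square$

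All the upper bounds hold in operator norm, so these rules also estimate the diagonal of $A$. For white noise and small $\rho$, each additional factor in a polynomial in $R_0$ gains order $\rho^2$. Cancellation across lags gains order $\rho^4$, and no rule gains more.

## Identifiability from Short Time Series

We now show that no estimator improves on the best hyperplane. We first find a strong edge whose features all vanish. We then shrink the system that carries it, and spread its other nodes over the whole network.

**Lemma 1 (Duality).** *Let Assumptions 1 and 2 hold, let $\varepsilon<E_k(\mathcal C)$, and let $\mathcal W$ be a finite set of words of order at most $k$. Some system in $\mathcal C$ has $A_{12}>\varepsilon$ and $[R_w]_{12}=0$ for all $w\in\mathcal W$.*

*Proof.* Let $\mathcal K$ be the set of points $(A_{12},([R_w]_{12})_{w\in\mathcal W})$ attained in $\mathcal C$. It is symmetric, because we may reverse the sign of node 2. It is also convex: take the direct sum of two systems, in an orthonormal basis beginning with the vectors $\sqrt\lambda\,e_i\oplus\sqrt{1-\lambda}\,e_i$, $i=1,2$.

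The function $\psi(r)=\sup\{\alpha:(\alpha,r)\in\mathcal K\}$ is concave and finite on a symmetric convex set. The origin is in the relative interior of that set, so $\psi$ has a supergradient $h$ there. Thus $\alpha-h\cdot r\le\psi(0)$ on $\mathcal K$, and by symmetry $|\alpha-h\cdot r|\le\psi(0)$. Permuting the nodes extends this bound to every pair. Hence $E_k\le\psi(0)$. $\square$

**Definition 3 (Core).** A *$k$-core* is a sequence of systems, indexed by $N$, on $m+2$ nodes with $1\le m\le(\log N)^{O(1)}$. Each node has a *level* in $\{0,\dots,k+1\}$, with node 1 at level $0$ and node 2 at level $k+1$. We require $|[R_\ell]_{ij}|\le1/N$ for all $\ell$ whenever the levels of $i$ and $j$ differ by at least $2$.

**Lemma 2 (Compression).** *Under Assumptions 1–3, if $\varepsilon<E_k(\mathcal C)$, then for large $N$ the class contains a $k$-core with $A_{12}>\varepsilon$.*

*Proof.* Let $L=\lceil\log^2N\rceil$. Apply Lemma 1 to all words of order at most $k$ with lags in $[-L,L]$. Put

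$$V_0=\operatorname{span}(e_1),\qquad V_{j+1}=V_j+\sum_{|\ell|\le L}R_\ell V_j.$$

This family of products $R_w$ is closed under transposition, so $e_2\perp V_k$.

Let $V$ be spanned by $e_2$ and the spaces $(A^\top)^qV_k$ and $A^p\Sigma(A^\top)^qV_k$ for $0\le p,q\le L$. Then $\dim V\le CL^{k+2}$. By Assumptions 2 and 3, the compression $(A',\Sigma')$ of the system to $V$ belongs to $\mathcal C$. It satisfies $A'_{12}=A_{12}$.

On $V_k$, the terms of (1) with $p,q\le L$ agree for the two systems, because all intermediate vectors lie in $V$. Hence $\|(R'_\ell-R_\ell)v\|\le C\rho^L$ for unit $v\in V_k$. Also $\|R'_\ell\|\le C\rho^L$ for $|\ell|>L$.

Set $V_{-1}=\{0\}$. Assign level $j\le k$ to $V_j\ominus V_{j-1}$ and level $k+1$ to $V\ominus V_k$. Choose an orthonormal basis adapted to the levels and containing $e_1,e_2$. Since $R_\ell V_j\subseteq V_{j+1}$ for $|\ell|\le L$, and $R'_{-\ell}=R_\ell'^\top$, all entries between nonadjacent levels are at most $C\rho^L\le1/N$. Add an isolated node if $m=0$. $\square$

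Given a $k$-core and $N/2\le n\le N$, add $n-m$ isolated nodes. Apply a Haar orthogonal transformation to the $n$ nodes other than 1 and 2. Let $P^+$ be the resulting mixture law of the $T$ samples, and let $P^-$ be its image under reversing the sign of node 2.

**Lemma 3 (Hiding a Core).** *Let $\gamma=1/(4k+4)$. There is $c=c(k,\rho,\kappa)>0$ such that, for $T=\lfloor c\,\tau_{k+1}\rfloor$ and uniformly over $n$ and over events $\mathcal B$,*

$$P^\pm(\mathcal B)\le2N^\gamma P^\mp(\mathcal B)+o(1).$$

*Proof.* Put $\delta=\sqrt{T/n}$. Then $N^\gamma m\delta\to0$, and $m\le T$ for large $N$.

Write the data as $z=(z_1,z_2)\in\mathbb R^{T\times2}$ and $X\in\mathbb R^{T\times n}$. We identify matrices with vectors by stacking columns, and write $K[v]=v^\top Kv$. Let $\Gamma$ be the covariance of the trajectory of the core, with $T\times T$ blocks $\Gamma_{ij}$, and put $K=\Gamma^{-1}-I$.

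Let $U\in\mathbb R^{n\times m}$ collect the orthonormal directions that carry the other $m$ core nodes. Given $U$, the density of the data is proportional to

$$q_U(z,X)=\varphi(z)\varphi(X)\exp\big(-\tfrac12K[(z,XU)]\big),$$

where $\varphi$ denotes a standard Gaussian density.

**Step 1: relaxing orthonormality.** Allow any $U$ whose Gram matrix $G=U^\top U$ lies in $\mathcal G=\{\|G-I\|_F\le r\}$, where $r\le1/4$ is a small constant. Then

$$Z(G):=\int q_U=(\det\Gamma)^{1/2}\det\big(I+(I-\Gamma)J_G\big)^{-1/2},\qquad J_G=\big(0_2\oplus(G-I)\big)\otimes I_T .$$

Define the symmetric $m\times m$ matrix $\Lambda$ by

$$n\Lambda=(n-m-1-T)I+(\operatorname{tr}\Gamma_{ij})_{i,j\ge3}. \tag{7}$$

It satisfies $\|\Lambda-I\|\le C\delta^2$. Draw $U$ with density proportional to

$$\mathbf 1_{\mathcal G}(G)\,Z(G)\,e^{-n\operatorname{tr}(\Lambda G)/2},$$

and then draw the data from $q_U/Z(G)$. Call the resulting law of the data $Q$.

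By the Wishart Jacobian, $G$ has density proportional to $e^{\Phi}$ on $\mathcal G$, where

$$\Phi(G)=\tfrac{n-m-1}{2}\log\det G-\tfrac n2\operatorname{tr}(\Lambda G)+\log Z(G).$$

The choice (7) makes $\nabla\Phi(I)=0$. In a symmetric direction $S$, the second derivative of $\log Z$ is at most $CT\|S\|_F^2$. That of the first term is at most $-\frac{n-m-1}{2(1+r)^2}\|S\|_F^2$. So $\Phi$ is $n/4$-strongly concave for large $N$.

The divergence theorem, applied to $(G-I)e^\Phi$ on the ball $\mathcal G$, gives $m^2+\mathbb E\langle G-I,\nabla\Phi\rangle\ge0$. Consequently $\mathbb E\|G-I\|_F^2\le4m^2/n$.

By rotation invariance, $U_0=UG^{-1/2}$ is a uniformly distributed orthonormal frame. Under $q_U/Z(G)$, the precision matrix of $(z,XU_0)$ is within $C\sqrt T\|G-I\|_F$ of $\Gamma^{-1}$ in Frobenius norm. The remaining coordinates are independent standard Gaussians. Property 3 gives

$$\operatorname{TV}(Q,P^+)\le Cm\delta=o(N^{-\gamma}). \tag{8}$$

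**Step 2: integrating out $U$.** Put $W=XX^\top/n$, and call $X$ *regular* if $\|W-I\|\le C\delta$. Under $P^+$, the matrix $nW$ is a standard Wishart matrix with $n-m$ degrees of freedom, plus a positive semidefinite matrix of expected trace at most $CmT$. By Property 2 and (8), $X$ is regular with $Q$-probability $1-o(1)$. Fix a regular $X$.

In the density $q$ of $Q$, the factor $Z(G)$ cancels. What remains is the integral of $\mathbf 1_{\mathcal G}q_U$ against the law under which the rows of $U$ are i.i.d. $\mathcal N(0,(n\Lambda)^{-1})$. Under that law,

$$H:=XU\sim\mathcal N(0,\Lambda^{-1}\otimes W),\qquad G=H^\top(nW)^{-1}H+G_\perp .$$

Here $G_\perp$ is an independent Wishart matrix with $n-T$ degrees of freedom and scale $(n\Lambda)^{-1}$. Set

$$D=0_{2T}\oplus(\Lambda\otimes W^{-1}-I),\qquad\Gamma_X=(\Gamma^{-1}+D)^{-1}.$$

Since $\|D\|\le C\delta$, the spectrum of $\Gamma_X$ lies in $[1/C,C]$. Collecting the quadratic forms gives

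$$q(z,X)=\omega(X)\,\phi_X(z)\,p(z,X), \tag{9}$$

where $\omega$ does not depend on $z$. The other two factors are defined by drawing $(z,H)\sim\mathcal N(0,\Gamma_X)$, independently of $G_\perp$. Then $\phi_X$ is the density of $z$, and $p(z,X)$ is the conditional probability of $G\in\mathcal G$ given $z$.

We have $\mathbb E(\|H\|_F^2\mid z)\le C(mT+\|z\|_F^2)$ and $\mathbb E\|G_\perp-I\|_F\le C(mT/n+m/\sqrt n)$. By Markov's inequality, for large $N$,

$$p(z,X)\ge\tfrac12\qquad\text{whenever }\|z\|_F^2\le T\log N. \tag{10}$$

This set of $z$ has $\phi_X$-probability $1-o(1)$. Hence the conditional density of $z$ given $X$ under $Q$ is at most $3\phi_X$.

**Step 3: decay across levels.** Let $\Gamma^\circ$ be $\Gamma$ with all blocks between nonadjacent levels set to zero. It consists of three block diagonals, so $\|\Gamma^\circ\|\le3\|\Gamma\|$.

The covariance of $y(t)$ and $y(s)$ is $R_{t-s}$ for a stationary start, and $R_{t-s}-A^tR_0(A^\top)^s$ for a zero start. Each deleted block thus has entries at most $1/N+C\rho^{t+s}$, and Frobenius norm at most $C$. In particular,

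$$\|\Gamma_{12}\|_F\le C,\qquad\|\Gamma-\Gamma^\circ\|_F\le Cm.$$

Define $\Lambda^\circ$ and $D^\circ$ by using $\Gamma^\circ$ in (7). Then $\|D-D^\circ\|_F\le Cm\delta^2$. Now expand

$$\Gamma_X=\Gamma+\sum_{j\ge1}(-1)^j\,\Gamma(D\Gamma)^j .$$

Replacing $\Gamma,D$ by $\Gamma^\circ,D^\circ$ inside the sum, one factor at a time, changes the sum by at most $Cm\delta$ in Frobenius norm.

Split $D^\circ=D_0+D_1$ according to

$$\Lambda^\circ\otimes W^{-1}-I=I\otimes(W^{-1}-I)+(\Lambda^\circ-I)\otimes W^{-1}.$$

The matrix $D_0$ preserves levels and has norm at most $C\delta$. The matrix $D_1$ changes the level by at most one and has norm at most $C\delta^2$.

Consider a term with $j_0$ factors $D_0$ and $j_1$ factors $D_1$, and put $s=j_0+2j_1$. It contains $j_0+j_1+1$ factors $\Gamma^\circ$, so it changes the level by at most $s+1$. Its norm is at most $C(C\delta)^s$, and at most $2^s$ terms share a given $s$. Nodes 1 and 2 are $k+1$ levels apart, so only terms with $s\ge k$ reach the block $(1,2)$. This block has size $T\times T$. Therefore

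$$\|[\Gamma_X]_{12}\|_F^2\le C(1+T\delta^{2k})\le C(1+c^{k+1}\log N). \tag{11}$$

**Step 4: the likelihood ratio.** Let $B$ be the off-diagonal block of the precision matrix of $\phi_X$. Block inversion gives $\|B\|_F\le C\|[\Gamma_X]_{12}\|_F$. With $\bar z=(z_1,-z_2)$,

$$\log\frac{\phi_X(z)}{\phi_X(\bar z)}=-2z_1^\top Bz_2.$$

Under $\phi_X$, both the absolute mean and the variance of this variable are at most a constant times the right-hand side of (11). Choose $c$ so that the absolute mean is at most $\frac\gamma2\log N$ for large $N$. By Chebyshev's inequality, the variable is at most $\gamma\log N$ with probability $1-o(1)$. The density bound after (10) transfers this statement to $Q$.

By (9) and (10), we obtain $q(z,X)\le2N^\gamma q(\bar z,X)$ outside a set of $Q$-probability $o(1)$. Integrating over $\mathcal B$ and using (8) gives one inequality of the lemma. Reversing the sign of node 2 gives the other. $\square$

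**Theorem 3 (Optimality of Hyperplanes).** *Under Assumptions 1–3, for each $k\ge1$ there is $c=c(k,\rho,\kappa)>0$ with the following property. If $0\le\varepsilon<E_k(\mathcal C)$ and $T\le c\,\tau_{k+1}$, then*

$$\inf_{\widehat A}\ \sup_{\mathcal C_N}\ \mathbb P\big(\|\widehat A-A\|_{\sf off}>\varepsilon\big)\longrightarrow1 .$$

*Proof.* Additional samples can only help, so take $T=\lfloor c\,\tau_{k+1}\rfloor$. Form the direct sum of $M=\lfloor\sqrt N\rfloor$ copies of the core from Lemma 2, and add isolated nodes until there are $N$ nodes. Mark nodes 1 and 2 of every copy. Apply one Haar orthogonal transformation to all unmarked nodes.

Let $P_0$ be the mixture law of the data. Let $P_j$ be the law obtained by reversing the sign of the second marked node of copy $j$. All systems in these mixtures belong to $\mathcal C_N$.

Condition on the directions carrying the copies other than $j$, and on the trajectories of those copies. These have the same law under $P_0$ and $P_j$. The remaining data have law $P^+$ or $P^-$ respectively, with $n=N-2M-(M-1)m\ge N/2$. Lemma 3 therefore gives $P_j(\mathcal B)\le2N^\gamma P_0(\mathcal B)+o(1)$ for every event $\mathcal B$.

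Let $\mathcal B_j$ be the event that $\widehat A$ is negative at the marked entry of copy $j$ and positive at the marked entries of all other copies. These events are disjoint, so

$$\frac1M\sum_{j=1}^MP_j(\mathcal B_j)\le\frac{2N^\gamma}{M}+o(1)\longrightarrow0.$$

Under $P_j$, an error of at most $\varepsilon$ forces $\mathcal B_j$. Hence, for some system in one of the mixtures, the probability of such an error is $o(1)$, uniformly in the estimator. $\square$

Theorems 1 and 3 together give the sample complexity.

**Corollary 1 (Sharp Thresholds).** *Let Assumptions 1–3 hold. If $\tau_k\ll T\ll\tau_{k+1}$, the infimum of the achievable accuracies is exactly $E_k(\mathcal C)$. If $k\ge2$ and $E_k<\varepsilon<E_{k-1}$, then*

$$T=\Theta\big(N^{1-1/k}(\log N)^{1/k}\big)$$

*samples are necessary and sufficient for accuracy $\varepsilon$.*

By Theorem 2, every $E_k$ is positive for $\mathcal D_{\rho,1}$, and for $\mathcal U_{\rho,\kappa}$ whenever $\kappa>1$. So neither symmetry nor whiteness can be dropped from the theorem of Vu, Lokhov, and Vuffray (2025), even if $N^{1-\eta}$ samples are allowed.

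Each threshold is also the exact cost of learning some class to arbitrary fixed accuracy.

**Corollary 2 (Intermediate Classes).** *Take white noise and $\|A\|\le\rho$. For every sufficiently small fixed $\varepsilon>0$, the sample complexity is $\Theta(\tau_d)$ over the systems with $A^{d+1}=0$, where $d\ge2$. It is $\Theta(\tau_2)$ over the systems with $AA^\top=A^\top A$.*

*Proof.* Both classes satisfy Assumptions 1 and 2. Assumption 3 was used only for the compression in Lemma 2. If the system with vanishing features already has polylogarithmic size, we may take $V$ there to be the whole space.

If $A^{d+1}=0$, iterating (2) gives the exact rule $A=\sum_{j=0}^{d-1}(-1)^jR_{j+1}R_{-1}^j$, of order $d$. For the converse, take $k=d-1$ in the proof of Theorem 2. The strings $v(w)$ have runs of length at most $k+1=d$, so their path systems satisfy $A^{d+1}=0$. Hence $E_{d-1}>0$ for this class. Since $R_\ell=0$ for $|\ell|>d$, Lemma 1 supplies one fixed system in which all features of order at most $d-1$ vanish.

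If $A$ is normal, then $R_0=(I-AA^\top)^{-1}$ commutes with $A$ and $A^\top$. This gives $A=R_1R_0-2R_2R_{-1}+R_3R_{-2}$. For the converse, take a directed cycle on $L+2$ nodes with all weights equal to $A_{12}=\beta$. Its only nonzero feature $[R_\ell]_{12}$ with $|\ell|\le L$ is $[R_1]_{12}=\beta/(1-\beta^2)$. Combine the cycles with $\beta=\rho/2$ and $\beta=-\rho$ as in Lemma 1, so that this feature cancels. The result has $2L+4$ nodes, and its entry $A_{12}$ is positive and independent of $L$. $\square$

**Remark 1 (Latent nodes).** Under Assumptions 1–3, suppose that only nodes 1 and 2 of a stationary system of arbitrary size are observed. Rules of order one need only these two series, so they approach the error $E_1$ as $T\to\infty$. Lemma 1, applied to the lags $|\ell|\le T$, shows that no smaller error is possible: the two series are then independent, and the sign of $A_{12}$ does not affect their law. Thus, for $\log N\ll T\ll\sqrt{N\log N}$, observing every node gives the same limiting worst-case accuracy as observing only the pair of interest.

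## Concluding Remarks

We determined the entrywise sample complexity of dense linear Gaussian networks with fewer samples than nodes. The limiting minimax error is the error of the best hyperplane in a space of products of lag covariances. It can decrease only at the thresholds $(N^{k-1}\log N)^{1/k}$.

We do not treat the boundary accuracies $\varepsilon=E_k$. For directed networks with white noise, our bounds on $E_k$ are sharp in $\rho$ but not in $k$. They place the order needed for accuracy $\varepsilon$ between constant multiples of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ and $\log(1/\varepsilon)$. Finally, the hard systems contain many weak interactions of both signs, so the lower bounds do not apply to networks known to be sparse or nonnegative.

## References

Bento, J.; Ibrahimi, M.; and Montanari, A. 2010. Learning networks of stochastic differential equations. *NeurIPS*.

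Berlin, T. H.; and Kac, M. 1952. The spherical model of a ferromagnet. *Physical Review* 86.

Chen, Y.; Wang, Z.; and Shen, X. 2022. An unbiased symmetric matrix estimator for topology inference under partial observability. *IEEE Signal Processing Letters* 29.

Donoho, D. L. 1994. Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Han, F.; Lu, H.; and Liu, H. 2015. A direct estimation of high dimensional stationary vector autoregressions. *JMLR* 16.

Hu, Y.; and Li, N. 2026. Joint identification of linear dynamics and noise covariance via distributional estimation. arXiv:2604.14130.

Kong, W.; and Valiant, G. 2018. Estimating learnability in the sublinear data regime. *NeurIPS*. arXiv:1805.01626.

Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Machado, S.; et al. 2023. Recovering the graph underlying networked dynamical systems under partial observability: A deep learning approach. *AAAI*.

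Santos, A.; Rente, D.; Seabra, R.; and Moura, J. M. F. 2024. Learning the causal structure of networked dynamical systems under latent nodes and structured noise. *AAAI*. arXiv:2312.05974.

Sarkar, T.; and Rakhlin, A. 2019. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*.

Simchowitz, M.; Mania, H.; Tu, S.; Jordan, M. I.; and Recht, B. 2018. Learning without mixing: Towards a sharp analysis of linear system identification. *COLT*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Verzelen, N.; and Gassiat, E. 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24. arXiv:1602.08006.

Vu, M.; Lokhov, A. Y.; and Vuffray, M. 2025. Symmetric linear dynamical systems are learnable from few observations. arXiv:2512.05337.
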